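# Newton-Consensus: Newton Steps for a Smooth Convex Sum from Õ(n + p) Local Gradients over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradients the agents of a directed network must compute to minimize $f=\sum_{i=1}^n f_i$ on $\mathbb R^p$. Each $f_i$ is convex, has a bounded and Lipschitz Hessian, and is available to agent $i$ only through values and gradients. For general ill-conditioned problems the known bounds are of order $np$, even for quadratics.

We give a randomized algorithm that solves a Newton system with regularizer $\sigma$ from $\tilde O(n+p)$ gradients in total, with only logarithmic dependence on the condition number and the accuracy. More precisely, in a single run, every set $S$ of agents computes
$$\tilde O\Big(\min_k\big\{k+|S|\sqrt{1+\lambda_{k+1}/\sigma}\,\big\}\Big)$$
gradients, where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the sum of the Hessians held by $S$. This is optimal up to logarithmic factors for every $S$ and every prescribed upper bound on the spectrum with $\lambda_1\ge\sigma$.

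As a consequence, suppose that $n\ge p$, that $f$ has a minimizer of norm at most $R$, and that $\nabla^2f$ changes by a factor of at most $e^{M\|x-y\|}$ between any points $x$ and $y$, as in logistic regression. Then $\tilde O((1+MR)^{2/3})$ gradients per agent suffice on average, with polylogarithmic dependence on the accuracy and without strong convexity. The agents are labelled and compute with real numbers, and they agree exactly on every iterate.

## 1 Introduction

Consider $n$ agents that communicate over a directed graph and wish to solve
$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad f(x)=\sum_{i=1}^n f_i(x), \tag{1}$$
where only agent $i$ can evaluate the convex function $f_i$. The standard methods alternate between local gradient steps and averaging [2–5].

Khatana, Saraswat, Patel and Salapaka [1] proposed the *optimize then agree* framework; see also [6]. It spends additional communication to keep the agents' estimates close and to save gradient computations. One of their aims was a linear rate without strong convexity. Their Theorem 3.1 gives geometric decay down to a level $O(\varepsilon_0)$. Its contraction factor is $1-\Theta(\varepsilon_0)$, however, so the resulting gradient count is still polynomial in the inverse accuracy. This leaves a basic question: if the agents may communicate more, how few gradients do they need?

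Three kinds of answers are known. Let $\sigma$ be a strong convexity constant.

* Accelerated variance reduction [7, 8] uses $\tilde O(\sum_i\sqrt{1+L_i/\sigma})$ gradients, where $L_i$ is the Lipschitz constant of $\nabla f_i$. For equal $L_i$ this is optimal in sufficiently high dimension [9].
* Cutting-plane methods avoid the condition number and use $\tilde O(np)$ gradients. Dong, Jiang, Lee, Padmanabhan and Ye [10] reduce this to $\tilde O(\sum_i p_i)$ if $f_i$ depends on only $p_i$ coordinates, even for nonsmooth costs. For general $f_i$ their bound is again $np$.
* For a quadratic with Hessian $\sigma I+H$, conjugate gradients [11] use $\tilde O\big(n\min_k\{k+\sqrt{1+\lambda_{k+1}(H)/\sigma}\}\big)$ gradients. Low-rank preconditioners [12, 13] also pay at least one product with the whole of $H$, hence $n$ gradients, for each eigenvalue they remove.

Incremental quasi-Newton methods [14] learn a separate $p\times p$ matrix for each agent. Row sampling solves distributed least squares with little communication [15], but it needs the rows of the data matrices, which a gradient oracle does not supply. To our knowledge, no earlier bound improves on $np$ when the local Hessians are arbitrary, of full rank and badly conditioned. Two examples where this case arises are:

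i) *Estimation with simulated models.* Agent $i$ has a least-squares cost whose gradient requires one forward and one adjoint simulation. Its Hessian is accessible only through such simulations, and these dominate the running time.

ii) *Logistic regression.* This is the test problem of [1]. Nearly collinear features make it arbitrarily ill-conditioned. Its Hessian nevertheless varies at a bounded relative rate, given by the largest norm of a feature vector [16].

We show that a large eigenvalue has to be paid for only once, rather than once by every agent. The contributions are as follows.

1. We give an algorithm, `NewtonConsensus`, that solves a regularized Newton system for (1) from $\tilde O(n+p)$ gradients when the $f_i$ are convex with bounded, Lipschitz Hessians. The work of every set of agents is bounded in terms of the spectrum of its own Hessians, and the other agents affect only logarithmic factors (Theorem 3.1). The algorithm is not told these spectra.
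2. We prove that this bound is optimal up to logarithmic factors among randomized algorithms, for every set of agents and every upper bound on its spectrum with $\lambda_1\ge\sigma$ (Theorem 4.1).
3. We obtain second-order rates from gradients and function values (Theorem 3.2). Let $n\ge p$, and let a minimizer have norm at most $R$. Accuracy $\tau$ costs an average agent $\tilde O((1+MR)^{2/3})$ gradients if $\nabla^2f$ is $M$-stable (Definition 4). It costs $\tilde O(1+(L_2R^3/\tau)^{2/7})$ gradients if $\nabla^2f$ is $L_2$-Lipschitz. Neither case requires strong convexity.
4. We show that the exponent $2/3$ cannot be improved at high accuracy, provided $p\ge C(MR)^2\log(nMR)$ and all evaluations are made within distance $3R$ of the origin (Theorem 4.2).

The main idea is that the agents need not approximate the Hessian of $f$. It suffices to agree on a matrix that lies below the regularized *sum* of the local Hessians and, up to a factor for each agent, above *each one* of them. This is an analogue of maximum consensus in the semidefinite order.

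Several ingredients are borrowed. Rank-one updates along random directions appear in quasi-Newton methods [17], and determinant potentials appear in online row sampling [18]. The second phase of the solver is accelerated coordinate descent with nonuniform sampling [19, 20], applied to a dual problem through primal gradients as in [21]. The outer loop is a simple variant of Monteiro–Svaiter and ball-oracle acceleration [22, 23], from which the exponents $2/7$ and $2/3$ come. The lower bounds adapt the Wishart argument of [24] and the hidden chain of [25]. The new part is the protocol of Section 2.1, with its bound for all sets of agents at once (Lemma 3.3).

Section 2 presents the algorithms, Section 3 analyzes them, and Section 4 proves the lower bounds. Section 5 concludes, and the Appendix contains a lemma on random matrices.

### 1.1 Definitions and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\preceq$ for the semidefinite order. Eigenvalues are listed in decreasing order, with $\lambda_{p+1}=0$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithmic factors, which the theorems display.

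**Definition 1 (Load).** A *gradient computation* is an evaluation of $(f_i(x),\nabla f_i(x))$ by one agent at one point. The *load* of a set $S$ of agents is the number of gradient computations made by its members. Other arithmetic is exact and is not counted.

**Definition 2 (Newton system).** Given $y,b\in\mathbb R^p$ and $\sigma>0$, let
$$H_i=\nabla^2f_i(y),\qquad H_S=\sum_{i\in S}H_i,\qquad P=\sigma I+\sum_{i=1}^nH_i .$$
A vector $u$ is an *$\eta$-solution* of the Newton system $(y,\sigma,b)$ if $\|u-P^{-1}b\|_P\le\eta\|b\|_{P^{-1}}$.

**Definition 3 (Spectral cost).** The spectral cost of a set $S$ is
$$\mathcal N(S;y,\sigma)=\min_{0\le k\le p}\Big\{k+|S|\sqrt{1+\lambda_{k+1}(H_S)/\sigma}\Big\}.$$
It satisfies $|S|\le\mathcal N(S;y,\sigma)\le|S|+\operatorname{rank}H_S\le|S|+p$.

**Definition 4 (Stable Hessian).** The Hessian of $f$ is *$M$-stable* if $\nabla^2f(x)\preceq e^{M\|x-y\|}\nabla^2f(y)$ for all $x,y$.

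## 2 The Newton-Consensus Framework

The algorithms use the following assumptions.

**Assumption 1.** The graph is strongly connected. The agents are labelled $1,\dots,n$, and they know $n$ and an upper bound $\mathbf D$ on the diameter.

**Assumption 2.** Each $f_i$ is convex and twice differentiable. The agents know constants $L,L'>0$ such that $\nabla^2f\preceq LI$ everywhere and each $\nabla^2f_i$ is $L'$-Lipschitz.

The only communication primitive is an *announcement*. One agent starts a coordinatewise maximum consensus from its message of $O(p)$ numbers, while the others start from $-\infty$. After $\mathbf D$ steps every agent has the message. No weights or degrees are needed.

Fix a Newton system known to all agents, an accuracy $\eta\in(0,1/2]$, a failure probability $\beta\in(0,1/2]$ and a tolerance $\varepsilon>0$. Put $\kappa=2+L/\sigma$. In Sections 2.1, 2.2 and 3.1 we divide $f_i,L,L',b$ by $\sigma$, so that $\sigma=1$. Set
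$$\gamma=\frac{\eta\beta}{8n\kappa\sqrt p},\qquad q=\Big\lceil\log_2\frac1\gamma\Big\rceil,\qquad \delta=\frac{\gamma}{48n^2\kappa},\qquad h=\min\Big\{\varepsilon,\frac{\delta}{L'}\Big\}. \tag{2}$$

Agent $i$ computes $\nabla f_i(y)$ once. After that, one gradient computation gives
$$\operatorname{probe}_i(v)=\frac{\|v\|}{h}\Big(\nabla f_i\Big(y+\frac{hv}{\|v\|}\Big)-\nabla f_i(y)\Big),$$
with $\operatorname{probe}_i(0)=0$. Averaging the Hessian along the segment shows that
$$\operatorname{probe}_i(v)=\bar Hv\quad\text{for a symmetric }\bar H\text{ with }\|\bar H-H_i\|\le\delta. \tag{3}$$
The matrix $\bar H$ may depend on $v$.

### 2.1 The `MatrixMax` Protocol

The agents take turns enlarging a common matrix $B$. Each agent uses the power method to look for a direction in which its unreported curvature greatly exceeds $B$. Every time it reports such a direction, it raises its own threshold for the next report.

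> **Algorithm 1 (`MatrixMax`).** All agents set $B=I/2$. For $i=1,\dots,n$, agent $i$ sets $N_i=0$ and $s_i=1$, and runs *trials* as follows.
>
> 1. Draw $a_0$ uniformly from the unit sphere.
> 2. For $t=0,\dots,q-1$, compute
> $$v=B^{-1/2}a_t,\qquad z=\operatorname{probe}_i(v)+(2s_i-1)\delta v-N_iv,\qquad a_{t+1}=B^{-1/2}z.$$
> If $\|a_{t+1}\|>s_i^2\|a_t\|$, make an *update*: announce $w=z/\sqrt{\langle z,v\rangle}$, add $ww^\top$ to $N_i$ and to $B$, increase $s_i$ by one, and begin a new trial.
> 3. If a trial ends without an update, announce $s_i$ and pass the turn to the next agent.

At termination define
$$R_i=H_i+\frac{I}{2n}-N_i,\qquad\text{so that}\qquad P=B+\sum_iR_i. \tag{4}$$
Agent $i$ can multiply a vector $v$ by $R_i$ with one probe, with error at most $\delta\|v\|$.

### 2.2 The `NewtonConsensus` Algorithm

The second phase treats $B$ exactly and samples the remainders $R_i$. An agent that raised its threshold more often is sampled more often. For $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_i\in\mathbb R^p$, let $u(\alpha)=B^{-1}(b-\sum_i\alpha_i)$.

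> **Algorithm 2 (`NewtonConsensus`).** Run `MatrixMax`. Set $t_i=3s_i$, $\rho=1/\sum_it_i$ and $\alpha=\zeta=0$. Repeat the following $\lceil4\rho^{-1}\log(1/\gamma)\rceil$ times.
>
> 1. Set $\xi=(\alpha+\rho\zeta)/(1+\rho)$, and draw agent $i$ with probability $\rho t_i$.
> 2. Agent $i$ computes $G_i=\xi_i-R_iu(\xi)$ with one probe and announces it. The other blocks of $G$ are zero.
> 3. Set $\alpha\leftarrow\xi-G/t_i^2$ and $\zeta\leftarrow(1-\rho)\zeta+\rho\xi-G/t_i$.
>
> Return $u(\alpha)$.

**Remark 1.** Each agent stores its own blocks, the sums $\sum_j\alpha_j$ and $\sum_j\zeta_j$, and $B$. Agent 1 draws and announces the indices. All agents therefore return the same vector. The number of communication steps is $O(\mathbf D)$ times the total load.

### 2.3 Minimization with `NewtonConsensus`

The next procedure moves from $y$ toward a minimizer of $f(y+d)+\frac\mu2\|d\|^2$, lowering $\mu$ until the step $d$ is long enough. Write $e_\mu(d)=\nabla f(y+d)+\mu d$. Evaluating it takes one gradient computation and one announcement per agent.

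> **Procedure `Step`$(y,r,\sigma)$.** Set $d=0$. Set $\mu=2^J\sigma$, where $J\ge0$ is the least integer with $\|\nabla f(y)\|\le2^J\sigma r/6$.
>
> 1. While $\|e_\mu(d)\|>\mu r/64$, compute a $\frac1{10}$-solution $u$ of the Newton system $(y,\mu,e_\mu(d))$ by Algorithm 2, and set $d\leftarrow d-u$.
> 2. If $\|d\|\ge r/8$ or $\mu=\sigma$, return $y+d$. Otherwise halve $\mu$ and go to line 1.

In the outer loop, $R$ bounds the norm of a minimizer. The parameter $\theta=\theta(\Delta)\in(0,1]$ is specified in Theorem 3.2.

> **Algorithm 3.** Set $x=0$ and $\Delta=LR^2/2$. While $\Delta>\tau$, run the following *epoch* and then halve $\Delta$.
>
> Set $v=0$, $r=R\theta^{3/2}$ and $\sigma=\Delta/(R\theta)^2$. Perform $\lceil126/\theta\rceil$ *outer iterations*:
>
> 1. Set $y=(1-\theta)x+\theta v$, $\tilde x=\texttt{Step}(y,r,\sigma)$ and $g=\nabla f(\tilde x)$.
> 2. If $f(\tilde x)\le f(x)-\theta\Delta/4$, set $x\leftarrow\tilde x$.
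> 3. Otherwise, if $g\ne0$, replace $v$ by the projection of $v-\frac{R\sqrt\theta}{11}\frac{g}{\|g\|}$ onto the ball of radius $R$ about the origin.

## 3 Convergence Analysis for `NewtonConsensus`

We first analyze the two phases of Algorithm 2. We then bound the cost of one Newton system, and finally the cost of minimizing a convex $f$.

### 3.1 Supporting Lemmas

**Lemma 3.1.** *Let Assumption 2 hold. Throughout Algorithm 1, $s_i\le2\kappa$ and $N_i\preceq H_i+2(s_i-1)\delta I$. Every update by agent $i$ is well defined and satisfies*
$$ww^\top\preceq H_i+I/4,\qquad w^\top B^{-1}w>s_i^2,$$
*where $B$ and $s_i$ have their values before the update. Moreover, $I/2\preceq B\preceq P\preceq\kappa I$ and $R_i\succeq I/(4n)$.*

**Proof.** The first two claims hold initially. Suppose they hold before an update. Then $2s_i\delta\le1/(4n)$ by (2). By (3), $z=Av$ with
$$A=\bar H+(2s_i-1)\delta I-N_i,\qquad 0\preceq A\preceq H_i+2s_i\delta I .$$
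The update test forces $z\ne0$, so $\langle z,v\rangle>0$. The Cauchy–Schwarz inequality for the form $A$ gives $ww^\top\preceq A\preceq H_i+I/4$. It follows that
$$N_i+ww^\top\preceq\bar H+(2s_i-1)\delta I\preceq H_i+2s_i\delta I,$$
which is the second claim after the update. Next,
$$w^\top B^{-1}w=\frac{\|a_{t+1}\|^2}{\langle a_t,a_{t+1}\rangle}\ge\frac{\|a_{t+1}\|}{\|a_t\|}>s_i^2 .$$
The left side is at most $2\|w\|^2\le2L+1/2<2\kappa$. Hence $s_i+1\le\sqrt{2\kappa}+1\le2\kappa$, which completes the induction. The remaining claims follow from $N_i\preceq H_i+I/(4n)$ and (4). ∎

The next lemma shows that a trial without an update certifies a small remainder.

**Lemma 3.2.** *Let Assumption 2 hold. With probability at least $1-\beta/4$, Algorithm 1 ends with $R_i\preceq4s_i^2B$ for all $i$.*

**Proof.** Consider a trial of agent $i$, and write $s=s_i$. The matrix
$$E=B^{-1/2}\big(H_i+(2s-1)\delta I-N_i\big)B^{-1/2}$$
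is fixed before $a_0$ is drawn. Let $e$ be a unit eigenvector for its largest eigenvalue. Then $\Pr(|\langle e,a_0\rangle|\le\gamma)\le\gamma\sqrt p$. There are at most $2n\kappa$ trials. So, with probability at least $1-\beta/4$, every trial has $\omega:=|\langle e,a_0\rangle|>\gamma$. Assume this, and choose the sign of $e$ so that $\langle e,a_0\rangle=\omega$.

Suppose that the trial makes no update although $\lambda_1(E)>3s^2$. Then $\|a_t\|\le s^{2t}$ for $t\le q$. By (3), $\|a_{t+1}-Ea_t\|\le2\delta\|a_t\|\le\omega s^{2t}$. If $\langle e,a_t\rangle\ge(2s^2)^t\omega$, then
$$\langle e,a_{t+1}\rangle\ge3s^2(2s^2)^t\omega-\omega s^{2t}\ge(2s^2)^{t+1}\omega .$$
Induction gives $(2s^2)^q\omega\le\|a_q\|\le s^{2q}$, which contradicts $\omega>\gamma\ge2^{-q}$.

Thus $H_i-N_i\preceq3s_i^2B$ when agent $i$ finishes. Also $I/(2n)\preceq B$, and $B$ only grows afterwards. ∎

The load of agent $i$ will be proportional to $s_i$. The following lemma is the central estimate.

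**Lemma 3.3.** *Let Assumption 2 hold. In every run of Algorithm 1, for every set $S$ and every $0\le k\le p$,*
$$\sum_{i\in S}s_i\le k\log_2(2\kappa)+3|S|\sqrt{1+\lambda_{k+1}(H_S)} .$$

**Proof.** Let $\lambda=\lambda_{k+1}(H_S)$. Let the columns of $U$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $H_S$, and consider
$$\Phi=\det(U^\top B^{-1}U),$$
with $\Phi=1$ if $k=0$. Initially $\Phi=2^k$, and always $\Phi\ge\kappa^{-k}$.

Consider an update by any agent. Put $g=B^{-1/2}w$, and let $\Pi$ be the orthogonal projector onto the range of $B^{-1/2}U$. By the Sherman–Morrison formula,
$$(B+ww^\top)^{-1}=B^{-1/2}\Big(I-\frac{gg^\top}{1+\|g\|^2}\Big)B^{-1/2}.$$
By the matrix determinant lemma, the update therefore multiplies $\Phi$ by
$$1-\frac{\|\Pi g\|^2}{1+\|g\|^2}=\frac{1+\|g-\Pi g\|^2}{1+\|g\|^2}\le1. \tag{5}$$

Now let the update be made by $i\in S$. By Lemma 3.1, $ww^\top\preceq H_S+I/4$. Hence $w'=(I-UU^\top)w$ satisfies $\|w'\|^2\le\lambda+1/4$. The vector $g-B^{-1/2}w'$ lies in the range of $\Pi$, so
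$$\|g-\Pi g\|^2\le\|B^{-1/2}w'\|^2\le2\lambda+1/2 .$$
Lemma 3.1 also gives $\|g\|^2>s_i^2$. Thus the factor (5) is at most $1/2$ whenever $s_i\ge2\sqrt{1+\lambda}$.

The members of $S$ together make at most $k\log_2(2\kappa)$ such updates. The other updates bring each counter to at most $\lceil2\sqrt{1+\lambda}\rceil\le3\sqrt{1+\lambda}$. ∎

**Lemma 3.4.** *Let Assumption 2 hold, and condition on an outcome of Algorithm 1 with $R_i\preceq4s_i^2B$ for all $i$. Then Algorithm 2 returns an $\eta$-solution with probability at least $1-\beta/4$.*

**Proof.** Equip block vectors with the norm $|\alpha|^2=\sum_i\alpha_i^\top R_i^{-1}\alpha_i$ and its inner product. Define
$$D(\alpha)=\tfrac12|\alpha|^2+\tfrac12\Big\|b-\sum_i\alpha_i\Big\|_{B^{-1}}^2 .$$
In this inner product, block $i$ of $\nabla D(\alpha)$ is $\alpha_i-R_iu(\alpha)$. The function $D$ is $1$-strongly convex, and its curvature along block $i$ is at most $1+4s_i^2\le t_i^2$. Let $u^*=P^{-1}b$. By (4), the minimizer is $\alpha_i^*=R_iu^*$, and $u(\alpha^*)=u^*$. Writing $D^*=D(\alpha^*)$, we have
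$$D(\alpha)-D^*=\tfrac12|\alpha-\alpha^*|^2+\tfrac12\|u(\alpha)-u^*\|_B^2 . \tag{6}$$
Let $\Psi=D(\alpha)-D^*+\frac12|\zeta-\alpha^*|^2$. Since $\frac12|\alpha^*|^2\le D^*$, initially $\Psi\le D(0)\le\|b\|^2$.

*An exact step.* Put $m=(1-\rho)\zeta+\rho\xi$, and mark updated quantities by $+$. We have $D(\alpha^+)\le D(\xi)-|G|^2/(2t_i^2)$ and $\mathbb E[G/t_i]=\rho\nabla D(\xi)$. Expanding $|\zeta^+-\alpha^*|^2$ gives
$$\mathbb E\Psi^+\le D(\xi)-D^*-\rho\langle\nabla D(\xi),m-\alpha^*\rangle+\tfrac12|m-\alpha^*|^2 .$$
Since $\rho(\zeta-\xi)=\xi-\alpha$, we have $\rho(m-\alpha^*)=\rho(\xi-\alpha^*)+(1-\rho)(\xi-\alpha)$. By convexity and strong convexity, the terms preceding $\frac12|m-\alpha^*|^2$ sum to at most
$$(1-\rho)(D(\alpha)-D^*)-\tfrac\rho2|\xi-\alpha^*|^2 .$$
Also $|m-\alpha^*|^2\le(1-\rho)|\zeta-\alpha^*|^2+\rho|\xi-\alpha^*|^2$. Hence $\mathbb E\Psi^+\le(1-\rho)\Psi$.

*The probe error.* From $B^{-1}\preceq t_i^2R_i^{-1}$ we get $\|u(\zeta)-u^*\|_B\le|\zeta-\alpha^*|/\rho$. Together with (6), this gives $\|u(\xi)-u^*\|_B\le2\sqrt{2\Psi}$, and so $\|u(\xi)\|\le\|b\|+4\sqrt\Psi$.

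Because $R_i\succeq I/(4n)$, the error in $G$ has $|\cdot|$-norm at most $2\sqrt n\,\delta\|u(\xi)\|$. The quantity $\sqrt\Psi$ is a norm of the pair $(\alpha-\alpha^*,\zeta-\alpha^*)$. By the block curvature bound, an error in $G$ changes $\sqrt{\Psi^+}$ by at most its own $|\cdot|$-norm.

Let $\psi_j=(\mathbb E\Psi)^{1/2}$ after $j$ steps. Minkowski's inequality gives
$$\psi_{j+1}\le(1-\rho/2)\psi_j+2\sqrt n\,\delta(\|b\|+4\psi_j)\le(1-\rho/4)\psi_j+\gamma\rho\|b\|/4 .$$
The last step uses $\gamma\le1/4$ and $8\sqrt n\,\delta\le\gamma\rho$, which follows from $\rho\ge1/(6n\kappa)$. Thus $\psi_j\le(e^{-\rho j/4}+\gamma)\|b\|$, and at termination $\psi_j\le2\gamma\|b\|$.

Finally, (6) gives $\|u(\alpha)-u^*\|_P^2\le4\kappa\Psi$. Since $\|b\|^2\le\kappa\|b\|_{P^{-1}}^2$,
$$\mathbb E\|u(\alpha)-u^*\|_P^2\le16\kappa^2\gamma^2\|b\|_{P^{-1}}^2\le\tfrac\beta4\,\eta^2\|b\|_{P^{-1}}^2 .$$
Markov's inequality completes the proof. ∎

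### 3.2 Convergence Analysis for a Newton System

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $\eta,\beta\in(0,1/2]$ and $\varepsilon>0$, and put $\kappa=2+L/\sigma$. Algorithm 2 evaluates gradients only within distance $\varepsilon$ of $y$. With probability at least $1-\beta$, all agents return the same $\eta$-solution of the Newton system $(y,\sigma,b)$, and simultaneously every set $S$ has load at most*
$$C\,\mathcal N(S;y,\sigma)\,\log\kappa\,\log\frac{np\kappa}{\eta\beta}.$$
*In particular, the total load is $\tilde O(n+p)$.*

**Proof.** Lemmas 3.2 and 3.4 give the accuracy with probability at least $1-\beta/2$.

Agent $i$ runs $s_i$ trials, so it computes at most $1+qs_i$ gradients in Algorithm 1. The number of times it is drawn afterwards is binomial, with mean between $12s_i\log(1/\gamma)$ and $15s_i\log(1/\gamma)$. By the Chernoff bound, this number exceeds twice its mean with probability at most $\gamma$. Since $n\gamma\le\beta/4$, with probability at least $1-\beta/4$ every agent $i$ has load $O(s_i\log(1/\gamma))$. Summing over $S$ and applying Lemma 3.3 proves the bound. ∎

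**Remark 2.** For $S=\{i\}$, the theorem says that no agent exceeds, by more than logarithmic factors, the conjugate gradient bound for its own system $\sigma I+H_i$. For the whole network, the average load is
$$\tilde O\Big(\min_k\Big\{\frac kn+\sqrt{1+\lambda_{k+1}/\sigma}\Big\}\Big),$$
where conjugate gradients have $k$ in place of $k/n$. This also helps when $p\gg n$. If $\lambda_k\le Lk^{-\nu}$, the average load is $\tilde O\big(1+(L/(\sigma n^\nu))^{1/(\nu+2)}\big)$.

**Remark 3.** The constants $L'$ and $\varepsilon$ affect only the probe length. For quadratic $f_i$ the probes are exact, and minimizing $f(x)+\frac\sigma2\|x\|^2$ is a single Newton system.

### 3.3 Convergence Analysis for Convex $f$

**Assumption 3.** The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$, and the agents know $R$.

**Lemma 3.5.** *Let Assumption 2 hold. Suppose that, for all $\mu\ge\sigma$ and all $x$ with $\|x-y\|\le r$,*
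$$\tfrac9{10}\big(\nabla^2f(y)+\mu I\big)\preceq\nabla^2f(x)+\mu I\preceq\tfrac{11}{10}\big(\nabla^2f(y)+\mu I\big). \tag{7}$$
*If its calls to Algorithm 2 succeed, `Step`$(y,r,\sigma)$ makes $O((J+1)\log(2+L/\sigma))$ of them. Its output $\tilde x$ and the gradient $g=\nabla f(\tilde x)$ satisfy $\|\tilde x-y\|\le r$ and*
$$\langle g,y-\tilde x\rangle\ge\frac r{11}\|g\|-\frac{\sigma r^2}{16}. \tag{8}$$

**Proof.** When the procedure begins a value of $\mu$, we have $\|d\|<r/8$ and $\|e_\mu(d)\|\le\mu r/6$. For the first value this holds by the choice of $J$. For later values it follows from $e_\mu(d)=e_{2\mu}(d)-\mu d$ and $\frac1{32}+\frac18<\frac16$.

Fix $\mu$, and put $P=\nabla^2f(y)+\mu I$ and $e=e_\mu(d)$. Initially $\|e\|_{P^{-1}}\le\sqrt\mu\,r/6$. A correction $u$ satisfies
$$\sqrt\mu\,\|u\|\le\|u\|_P\le1.1\|e\|_{P^{-1}} .$$
If $d$ and $d-u$ both have norm at most $r$, then (7) shows that the new residual $e^+$ satisfies
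$$\|e^+\|_{P^{-1}}\le\|e-Pu\|_{P^{-1}}+0.1\|u\|_P\le\tfrac14\|e\|_{P^{-1}} .$$
By induction, the corrections for this $\mu$ have total length at most $1.1\cdot\frac43\cdot\frac r6<\frac r4$, so $\|d\|<r$ throughout. Since $\|e\|\le\sqrt{L+\mu}\,\|e\|_{P^{-1}}$, line 1 ends after $O(\log(2+L/\sigma))$ corrections.

At termination, $g=e-\mu d$ with $\|e\|\le\mu r/64$. If $\|d\|\ge r/8$, then $\|e\|\le\mu\|d\|/8$, and
$$-\langle g,d\rangle\ge\tfrac78\mu\|d\|^2\ge\tfrac79\|d\|\,\|g\|\ge\tfrac r{11}\|g\| .$$
Otherwise $\mu=\sigma$ and $\|g\|\le\sigma r/4$. In that case (8) follows from $-\langle g,d\rangle\ge-r\|g\|/8$. ∎

**Theorem 3.2.** *Let Assumptions 1–3 hold. Let $0<\tau<LR^2/2$ and $\beta\in(0,1/2]$, and put $\bar\kappa=LR^2/\tau$. Consider either of the following cases, with $M$ or $L_2$ known.*

*(a) $\nabla^2f$ is $M$-stable and $\theta=(1+11MR)^{-2/3}$. Then Algorithm 3 makes $K=O((1+MR)^{2/3}\log\bar\kappa)$ outer iterations.*

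*(b) $\nabla^2f$ is $L_2$-Lipschitz and $\theta=(1+10L_2R^3/\Delta)^{-2/7}$. Then it makes $K=O((L_2R^3/\tau)^{2/7}+\log\bar\kappa)$ outer iterations.*

*Run each call to Algorithm 2 with failure probability $\beta/(CK\log^2\bar\kappa)$. With probability at least $1-\beta$, the common output satisfies $f(x)-f(x^*)\le\tau$, and every set $S$ has load*
$$O\Big(K\,\log^4\frac{npK\bar\kappa}{\beta}\ \sup_{\|y\|\le2R}\mathcal N(S;y,\tau/R^2)\Big).$$
*In particular, the total load is $\tilde O((n+p)K)$.*

**Proof.** We first check (7). In case (a) it follows from $Mr\le1/11$, and in case (b) from $L_2r\le\sigma/10$. The bounds on $K$ follow by summing $\lceil126/\theta\rceil$ over the epochs. Assume for now that all calls to Algorithm 2 succeed.

If $\|x\|\le2R$, then every point within distance $r$ of $y$ has norm at most $2(1-\theta)R+\theta R+r\le2R$. By induction, $x$, $y$ and $\tilde x$ always have norm at most $2R$.

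Write $f^*=f(x^*)$. Initially $f(0)-f^*\le LR^2/2$. We show that an epoch starting with $f(x)-f^*\le\Delta$ ends with $f(x)-f^*\le\Delta/2$. Suppose it does not. Since $f(x)$ never increases, $f(x)-f^*>\Delta/2$ throughout the epoch.

The test in line 2 succeeds at most $4/\theta$ times. Consider an iteration in which it fails. By convexity,
$$(1-\theta)f(x)+\theta f^*\ge f(\tilde x)+\langle g,y-\tilde x\rangle-\theta\langle g,v-x^*\rangle .$$
Using (8) and $\sigma r^2=\theta\Delta$, we obtain
$$\theta\langle g,v-x^*\rangle\ge-\frac{\theta\Delta}4+\frac{\theta\Delta}2-\frac{\theta\Delta}{16}+\frac r{11}\|g\|>\frac r{11}\|g\| .$$
Thus $g\ne0$ and $\langle g/\|g\|,v-x^*\rangle>R\sqrt\theta/11$. Line 3 then lowers $\|v-x^*\|^2$ by at least $R^2\theta/121$, which can happen at most $121/\theta$ times. The epoch would have at most $125/\theta$ iterations, a contradiction. This proves the accuracy claim.

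In every call to `Step` we have $\|\nabla f(y)\|\le3LR$, $\sigma\ge\tau/R^2$ and $\sigma r\ge\tau/R$. Hence $J=O(\log\bar\kappa)$. By Lemma 3.5, the run uses $O(K\log^2\bar\kappa)$ Newton systems and evaluations of $(f,\nabla f)$.

A union bound over that many calls shows that the conclusions of Theorem 3.1 hold for all of them with probability at least $1-\beta$. The load bound follows because $\mathcal N(S;y,\sigma)$ is nonincreasing in $\sigma$ and is at least $|S|$. ∎

**Remark 4.** Part (a) applies to logistic regression whenever a minimizer exists, with $M$ the largest norm of a feature vector. The error bound then decreases geometrically in the number of outer iterations, at a rate that depends only on $MR$. For $n\ge p$, each outer iteration costs an average agent a polylogarithmic number of gradients.

**Remark 5.** All agents hold the same $x$ after every outer iteration, so there is no consensus constraint violation in the sense of [1]. Every gradient is evaluated within distance $\varepsilon$ of a point on which all agents agree.

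## 4 Lower Bounds

The bounds in this section allow unlimited communication and computation. They therefore apply on every graph.

**Theorem 4.1.** *Fix a set $S$ of $m\ge1$ agents and numbers $\bar\lambda_1\ge\dots\ge\bar\lambda_p\ge\bar\lambda_{p+1}=0$ with $\bar\lambda_1\ge\sigma$. Consider the instances $f_i(x)=\frac12x^\top H_ix$ with $H_i\succeq0$ and $\lambda_k(H_S)\le\bar\lambda_k$ for all $k$. Suppose a randomized algorithm places load at most $Q$ on $S$ and, for every such instance and every $b$, returns a $10^{-4}$-solution with probability at least $2/3$. Then*
$$Q\ge c\min_{0\le k\le p}\Big\{k+m\sqrt{1+\bar\lambda_{k+1}/\sigma}\Big\}.$$

**Proof.** Normalize $\sigma=1$, and let $H_i=0$ outside $S$. A gradient computation reveals exactly one product $H_ix$.

First, $Q\ge m/3$. To see this, take $b=e_1$. Compare the zero instance with the instance in which one uniformly chosen member of $S$ holds $e_1e_1^\top$. The solutions are $e_1$ and $e_1/2$, so no output is acceptable for both. The two output distributions differ by at most $Q/m$ in total variation, and they must differ by at least $1/3$.

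Let $C_0=9\cdot10^4$. Let $d$ be the largest positive integer with $md\le p$ and $\bar\lambda_{md}\ge C_0d^2$, or $d=0$ if there is none. Taking $k=\min\{p,m(d+1)-1\}$ shows that the minimum in the theorem is $O(m(d+1))$. It remains to prove $Q\ge cmd$ when $d$ exceeds an absolute constant.

Let $W=XX^\top$, where $X$ is a $d\times d$ matrix of independent standard Gaussians. We use three standard facts [26, 27]:

* $\Pr(\lambda_d(W)\le t^2/d)\le t$ for $t>0$.
* $\Pr(\|W\|>9d)\le e^{-d/2}$.
* $1/(e_1^\top W^{-1}e_1)$ has the $\chi_1^2$ distribution.

For large $d$, the event
$$\mathcal E=\big\{10^{-4}d^{-1}I\preceq W\preceq9dI,\quad e_1^\top W^{-1}e_1\le10^4\big\}$$
therefore has probability at least $0.97$.

Give each $i\in S$ its own block of $d$ coordinates and an independent copy $W_i$ of $W$ conditioned on $\mathcal E$. On that block let $H_i=10^4dW_i-I$ and $b=e_1$. Let $H_i$ vanish outside its block, and let $b$ vanish outside all the blocks. Since $0\preceq H_i\preceq C_0d^2I$, the instance is admissible.

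Let $u_i$ be block $i$ of the output, multiplied by $10^4d$. A $10^{-4}$-solution satisfies
$$\sum_{i\in S}\|u_i-W_i^{-1}e_1\|_{W_i}^2\le10^{-8}\sum_{i\in S}e_1^\top W_i^{-1}e_1\le10^{-4}m. \tag{9}$$

Let $c_1$ be the constant in Lemma 6.1 of the Appendix. Call $i$ *light* if its load is at most $c_1d$. Call it *lucky* if it is light and its term on the left of (9) is less than $1/200$.

For fixed $i$, the other blocks can be simulated independently of $W_i$, and the run can be cut off when $i$ ceases to be light. Lemma 6.1 thus gives $\Pr(i\text{ is lucky})\le0.02/0.97<0.03$. By Markov's inequality, fewer than $m/4$ agents are lucky with probability at least $0.88$.

If $Q\le c_1md/2$, then at least $m/2$ agents are light. With probability at least $0.88$, the left side of (9) is then at least $m/800$, and the algorithm fails. ∎

**Remark 6.** Take $m=1$ and $\bar\lambda_k=\sigma p^2$ for all $k\le p$. One agent may then need $\Omega(p)$ gradients, so the load cannot always be balanced. Consequently, a method in which all agents compute equally often, as in [1], needs $\Omega(np)$ gradients in the worst case. Theorem 3.1 gives $\tilde O(n+p)$ on the same instances.

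**Theorem 4.2.** *Let $n\ge2$, $MR\ge C$, $p\ge C(MR)^2\log(nMR)$ and $\tau\le LR^2/(MR)^6$. Suppose a randomized algorithm makes at most $Q$ gradient computations, all at points of norm at most $3R$. Suppose it reaches accuracy $\tau$ with probability at least $2/3$ on every instance that satisfies Assumptions 2 and 3, for any given $L'$, and has an $M$-stable Hessian. Then*
$$Q\ge c\,n\Big(\frac{MR}{\log(MR)}\Big)^{2/3}.$$

**Proof.** Rescale $x$ so that $M=6$. Let $T$ be the largest integer with $T^{3/2}(8\log T+1)\le R$, and put $\ell=8\log T$. Rescale function values so that $L=4T^8$. Then $\tau\le R^2/4$.

*The instance.* Draw a uniformly random orthonormal family $v_1,\dots,v_T$. Independently draw agents $I_1,\dots,I_T$, each uniform among the agents different from its predecessor. Define
$$a_1(x)=T(\ell+1)-\langle v_1,x\rangle,\qquad a_k(x)=\langle v_{k-1}-v_k,x\rangle-1\quad(2\le k\le T).$$
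Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\varphi''(t)=\min\{e^t,e^\ell\}-1$ for $t\ge0$. Set
$$f_i(x)=\frac{\|x\|^2}{2n}+\sum_{k:\,I_k=i}\varphi(a_k(x)).$$
These functions are convex and have Lipschitz Hessians.

The vectors $g_k=\nabla a_k$ satisfy $\|g_k\|\le\sqrt2$ and $\sum_kg_kg_k^\top\preceq4I$. Hence $\nabla^2f\preceq LI$. Moreover,
$$\nabla^2f(x)=\Big(I-\tfrac14\sum_kg_kg_k^\top\Big)+\sum_k\big(\varphi''(a_k(x))+\tfrac14\big)g_kg_k^\top .$$
The first term is constant and positive semidefinite, and $\log(\varphi''+\frac14)$ is $4$-Lipschitz. So the Hessian is $6$-stable.

At the point $T(\ell+1)\sum_kv_k$, every $a_k$ is nonpositive. Thus $f^*\le R^2/2$, which also gives $\|x^*\|\le R$. On the other hand, if $\langle v_T,x\rangle\le1$, then $\sum_ka_k(x)\ge T\ell$, and so $f(x)\ge\varphi(\ell)\ge R^2$ for large $T$. A successful output must therefore satisfy $\langle v_T,x\rangle>1$ and $\|x\|\le3R$.

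*An idealized run.* Assume $Q<nT/8$. Keep a counter $s$, initially $0$. When $s<T$ and the algorithm calls agent $I_{s+1}$, increase $s$ by one. Answer each call, after any such increase, with the terms $k>s$ omitted.

In this run the answers reveal nothing about $I_{s+1}$ until that agent is called, apart from the agents already excluded. Given the past, each increase of $s$ therefore takes at least $n/2$ calls with probability at least $1/2$. Reaching $s=T$ requires that fewer than $T/4$ increases take this long. By Hoeffding's inequality, this has probability at most $e^{-T/8}$.

Given the agents $I_k$, the history and $v_1,\dots,v_s$, each $v_j$ with $j>s$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. For a query or output $x$ with $\|x\|\le3R$, it follows that
$$\Pr\big(|\langle v_j,x\rangle|>1/2\big)\le2e^{-p/(144R^2)} .$$
By the assumption on $p$ and a union bound, with probability at least $0.99$ no such event occurs during the run.

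In that case $a_k(x)\le0$ for all $k\ge s+2$ at every query. The term $k=s+1$ does not belong to the agent being answered, because consecutive $I_k$ differ. The idealized answers are thus the true answers. If moreover $s<T$ at the end, the output is unsuccessful. The success probability is at most $0.01+e^{-T/8}<2/3$. Hence $Q\ge nT/8$. ∎

**Remark 7.** With $\varepsilon\le R$, Algorithm 3 obeys the restriction on evaluation points. So, in the range of Theorem 4.2 and for $n\ge p$, the total load in Theorem 3.2(a) is optimal up to the logarithmic factors shown there. We do not claim that part (b) is optimal.

## 5 Conclusion

For a sum of convex functions with bounded, Lipschitz Hessians, a regularized Newton step costs $\tilde O(n+p)$ local gradients. Every set of agents pays only for its own spectrum, and this cost is optimal up to logarithmic factors whenever the largest eigenvalue allowed is at least the regularizer. When $n\ge p$ and the Hessian is stable, the average gradient count is polylogarithmic in the accuracy and the condition number, without strong convexity.

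The saving is paid for with sequential announcements and local matrix computations. It also requires labelled agents and regularity of the Hessians, which [1] does not assume. Reducing the number of communication steps at the same load, and analyzing the effect of rounding errors, remain open.

## 6 Appendix

**Lemma 6.1.** *There is $c_1>0$ such that the following holds for all sufficiently large $d$. Let $W=XX^\top$, where $X$ is a $d\times d$ standard Gaussian matrix. If an algorithm outputs $u$ after at most $c_1d$ adaptively chosen products with $W$, then*
$$\Pr\big(\|u-W^{-1}e_1\|_W^2<1/200\big)\le0.02 .$$

**Proof.** We may assume that the algorithm makes exactly $T=\lfloor c_1d\rfloor+1$ orthonormal queries and that its output lies in their span. Let $V_t$ be the span of the first $t$ queries, and let $\phi(u)=\frac12u^\top Wu-\langle e_1,u\rangle$.

Minimizing $\phi$ over the component in $V_t$ leaves, up to a constant, a function $\frac12v^\top W_tv-\langle r_t,v\rangle$ on $V_t^\perp$. Here $W_t$ is a Schur complement, and $r_t$ is determined by the answers so far. Initially $W_0=W$ and $r_0=e_1$.

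We claim that, given the past, $W_t$ has the law of $W$ in dimension $j=d-t$, as observed in [24]. Suppose this holds at time $t$. The next query reveals exactly the product of $W_t$ with a unit vector. By rotation invariance, take that vector to be the first basis vector of $V_t^\perp$.

Write $W_t=YY^\top$ with $Y$ standard Gaussian, and split the other rows of $Y$ along its first row. This shows that the revealed column is $(\chi^2,\chi g)$, with $\chi^2\sim\chi_j^2$ and $g\sim N(0,I_{j-1})$. It also shows that the new Schur complement has the claimed law, and that it, $\chi$ and $g$ are independent. The claim follows by induction.

In the same basis write $r_t=(a,r')$. Then $r_{t+1}=r'-ag/\chi$, so $\|r_{t+1}\|^2=(1+Z)\|r_t\|^2$ with
$$Z=\frac{a^2(\|g\|^2/\chi^2-1)-2a\langle r',g\rangle/\chi}{a^2+\|r'\|^2}.$$
We have
$$\mathbb E\frac1{\chi^2}=\frac1{j-2},\qquad \mathbb E\frac{\|g\|^2}{\chi^2}=\frac{j-1}{j-2},\qquad \mathbb E\frac{\|g\|^4}{\chi^4}=\frac{j^2-1}{(j-2)(j-4)} .$$
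For $j\ge d/2$, these give $0\le\mathbb EZ\le C/d$ and $\mathbb EZ^2\le C/d$, conditionally on the past. Therefore
$$\mathbb E\|r_T\|^2\ge1,\qquad \mathbb E\|r_T\|^4\le e^{3CT/d}.$$
For small $c_1$ and large $d$, Chebyshev's inequality gives $\|r_T\|^2\ge1/2$ with probability at least $0.99$.

Since $u\in V_T$,
$$\|u-W^{-1}e_1\|_W^2=2\big(\phi(u)-\min\phi\big)\ge r_T^\top W_T^{-1}r_T .$$
Given the past, the right side has the law of $\|r_T\|^2/\chi_1^2$. It is at least $\|r_T\|^2/100$ with probability at least $0.99$. Combining the two events proves the lemma. ∎
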